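# Learning Arbitrary Mixed Multinomial Logit Models from an Optimal Number of Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Each user in a population follows a MultiNomial Logit (MNL) model on $n$ items and reveals the outcomes of $\ell$ random pair-wise comparisons. Oh and Shah showed how to learn such a population when it consists of $r\ll n^{2/7}$ types satisfying rank and incoherence conditions. We remove these conditions.

On every connected comparison graph, every mixture of $r$ MNL models of bounded dynamic range can be learnt to Wasserstein accuracy $\varepsilon$ from $\ell=O(\varepsilon^{-2}\log(r/\varepsilon))$ comparisons per user. The running time is polynomial in $n$, $r$ and $1/\varepsilon$, and the number of users is nearly linear in $n$. The population need not be a finite mixture: the output is within a constant factor of its best $r$-type approximation. On a suitable graph with $O(n)$ edges, and for large $n$, a total of $O(nr/\varepsilon^2)$ comparisons suffices.

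We prove matching lower bounds. The total cannot be reduced even if the users' types are revealed. With $o(\varepsilon^{-2}\log r)$ comparisons per user, every method needs a number of users that is superpolynomial in $r$.

## 1 Introduction

**Background.** A recommendation system sees many users and very little of each. If all users answered the same questions, their tastes could be compared directly. But two users who each compare a few random pairs from a large catalogue usually have no item in common. We ask whether the types of taste in the population can be learnt from such data without assuming anything about how the types are related.

**Mixed MNL.** An MNL model gives item $i$ a weight $w_i=e^{\theta_i}$ and prefers $i$ to $j$ with probability $w_i/(w_i+w_j)$. We call $\theta\in\mathbb R^n$ a *type*. A mixed MNL model is a distribution $\mu$ over types. A mixture of $r$ types is the special case $\mu=\sum_{a\le r}q_a\delta_{\theta^a}$.

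**Brief history.** Oh and Shah [16] learn a mixture of $r$ types by tensor decomposition. They need the second moment matrix to have rank $r$ and to be incoherent. For $r\ll n^{2/7}$ and an expanding comparison graph, they use a constant number of comparisons per user and $r^{3.5}n^3(\log n)^4$ users. With so few comparisons some assumption is unavoidable, since distinct mixtures can agree on all comparisons of logarithmic size [2].

Later work treats two components or generic identifiability [4, 21, 24, 25], and clusters users whose types are random or separated [20, 23]. Low-rank estimation [15] needs no separation, but needs at least of order $r$ comparisons per user. For mixtures of fixed rankings, $o(\log n)$ random components can be recovered from exact pair-wise marginals [8], and $r$ arbitrary components from chosen groups of about $\log_2 r$ comparisons [14].

The closest general results concern other models. Arbitrary mixtures of $r$ discrete distributions can be learnt from $2r-1$ draws per user, with a number of users exponential in $r$ [7, 12, 18]. For separated mixtures of linear regressions, about $\sqrt r$ samples per user suffice in polynomial time [11], and $O(\log r)$ suffice in quasi-polynomial time [10]. Liu and Li [13], and then Diakonikolas and Kane [6], learn separated Gaussian mixtures in polynomial time by handling high-order moment tensors implicitly.

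**Problem.** Fix a connected graph $G=([n],E)$ with $N$ arbitrarily oriented edges. Each user independently draws a type $\theta\sim\mu$ and is given $\ell$ independent uniform edges. For each edge $e=(i,j)$ the user reports an independent outcome $y\in\{\pm1\}$ with mean
$$P_e(\theta)=\frac{w_i-w_j}{w_i+w_j}=\tanh\frac{\theta_i-\theta_j}{2}.$$
This is the model of [16], except that a user's edges are distinct there. Proposition 2.1 covers that version too. Oh and Shah asked whether $\mu$ can always be learnt, from how many samples, and at what computational cost.

**Contributions.** We answer these questions for models of bounded dynamic range.

- Learning is always feasible in polynomial time once $\ell$ is logarithmic in $r$. No rank, incoherence, separation or expansion condition is needed, and $r$ may exceed $n$ (Theorem 1).
- If we may choose the graph, as in [16], then for large $n$ not knowing the users' types costs only a constant factor in the number of comparisons (Theorem 2).
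- Neither the number of comparisons per user nor their total can be reduced in general (Theorem 3).

The main step estimates the distance between two users by projecting a tensor power of their difference, one factor at a time. This device is due to Liu and Li [13]; see also [6, 17]. Those projections rely on moments of exactly low rank. Applied directly here, they would also need $r^{\Theta(\log(1/\varepsilon))}$ users.

Our new ingredient is a random filter on pairs of users. It bounds both the trace and the sampling variance of each moment matrix, whatever the population. A convex program then repairs the distances of atypical users. The MNL structure reduces the dimension from $N$ to $n$, and it makes the graph of Theorem 2 possible.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive universal constants that may change between appearances. We write $X\lesssim Y$ for $X\le CY$. Running times are in real arithmetic, with Gaussian sampling, eigendecomposition and convex programming as polynomial-time primitives.

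## 2 Main result

**Definitions.** Let $b\ge2$ be a known bound on the dynamic range. That is, all types lie in $\Theta_b=\{\theta:\max_i\theta_i-\min_i\theta_i\le\log b\}$. We identify types that differ by a constant. Put $(\nabla\theta)_e=\theta_i-\theta_j$ and
$$d_G(\theta,\theta')=N^{-1/2}\,\|\nabla\theta-\nabla\theta'\| .$$
This is the root mean square error in the log-odds of a comparison. For distributions over types, let
$$W_G(\mu,\mu')=\inf\big(\mathbb E\,d_G(\theta,\theta')^2\big)^{1/2},$$
where the infimum is over couplings. For the complete graph we write $d_*$ and $W_*$. Note that $d_*(\theta,\theta')^2=\frac{2n}{n-1}\operatorname{Var}(\theta-\theta')$, with the variance taken over a uniform item.

Throughout, $r\ge2$, $0<\varepsilon\le1/2$, and
$$\sigma_0=\sqrt{\log(r/\varepsilon)/\ell}.$$

**Theorem 1.** *Let $G$ be connected and let $\ell\ge C\log(r/\varepsilon)$. Let $\mu$ be any distribution on $\Theta_b$, and let $\mu^*$ be any distribution on $\Theta_b$ with at most $r$ atoms. Given*
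$$m=C\,nr^2\varepsilon^{-4}\log n+(r/\varepsilon)^C$$
*users, Algorithm 1 runs in time $\mathrm{poly}(n,r,1/\varepsilon,b)$. It returns a mixture $\hat\mu$ of at most $r$ types such that, with probability at least $9/10$,*
$$W_G(\hat\mu,\mu)\le Cb\,\big(W_G(\mu^*,\mu)+\sigma_0+\varepsilon\big).\tag{1}$$
*If distinct atoms of $\mu^*$ are at least $Cb\sigma_0$ apart, then (1) holds without the term $\sigma_0$.*

The algorithm does not know $\mu^*$. When $\mu$ has $r$ types, take $\mu^*=\mu$ and the first term vanishes.

Next suppose that we choose the graph. Let $H$ be a regular graph on $[n]$ with constant degree and constant spectral gap. Let $Z$ be the clique on a uniformly random set of $\lceil\sqrt n\rceil$ items. Their union $G^*$ has $O(n)$ edges.

**Theorem 2.** *Let $n\ge(r/\varepsilon)^C$ and $\ell=\lceil C\varepsilon^{-2}\log(r/\varepsilon)\rceil$. Let $\mu,\mu^*$ be as in Theorem 1. There is a polynomial-time algorithm that uses at most*
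$$C\,nr/\varepsilon^2$$
*comparisons on $G^*$ in total and returns a mixture $\hat\mu$ of at most $r$ types. With probability at least $3/4$,*
$$W_*(\hat\mu,\mu)\le Cb^2\big(W_*(\mu^*,\mu)+\varepsilon\big).$$

The lower bounds hold for every way of choosing the comparisons. In them, $G$ serves only to measure the error.

**Theorem 3.** *Let $b=2$, $\varepsilon\le1/25$ and $r\ge C$. Suppose an estimator asks each of $m$ users for $\ell$ comparisons, possibly adaptively. Suppose that for every $\mu$ with at most $r$ atoms it achieves $W_G(\hat\mu,\mu)\le\varepsilon$ with probability at least $2/3$.*

*(a) If $N\ge C\log^2r$, then $\ell\ge c\log r$ and*
$$m\ge\frac13\Big(\frac{c\log r}{\ell\varepsilon^2}\Big)^{c\log r}.$$

*(b) If $G$ is complete and $r\le e^{cn}$, then $m\ell\ge c\,nr/\varepsilon^2$. This holds even if the estimator is told which users share a type.*

When $n$ and $1/\varepsilon$ are polynomial in $r$, part (a) shows that polynomially many users suffice only if $\ell=\Omega(\varepsilon^{-2}\log r)$. Theorem 1 attains this order in polynomial time.

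**An illustration of Theorem 1.** Fix $b$ and $\varepsilon$, and take any $r=n^{10}$ types. The rank condition of [16] must fail, because $r>N$. Theorem 1 learns the mixture in polynomial time from $O(\log n)$ comparisons per user.

The theorem also recovers individual types. Suppose $\mu$ has $r$ types that are at least $\alpha$ apart and have weights at least $q_{\min}$. For $\eta\le\alpha\sqrt{q_{\min}}/4$, the last sentence of Theorem 1 gives $W_G(\hat\mu,\mu)\le\eta$ with $\ell=O(b^2\alpha^{-2}\log(rb/\eta))$.

Each type then has an atom of $\hat\mu$ within $\eta/\sqrt{q_{\min}}$, and these $r$ atoms are distinct. Any mass sent to a different atom travels at least $\alpha/2$. After relabelling,
$$|\hat q_a-q_a|\le\frac{4\eta^2}{\alpha^2},\qquad \operatorname{Var}(\hat\theta^a-\theta^a)\le\frac{d_{\max}}{2\xi d_{\min}}\cdot\frac{\eta^2}{q_{\min}}.$$
The second bound uses the Poincaré inequality, where $\xi$ is the spectral gap of the random walk on $G$ and $d_{\min},d_{\max}$ are the extreme degrees.

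The method also applies to several neighbouring models.

**Proposition 2.1.** *Theorem 1 has the following variants.*

*(a) If each user's $\ell$ edges are distinct, it holds with $Cb\sqrt{r/N}$ added to the error.*

*(b) If all of a user's outcomes come from a single ranking drawn from that user's MNL model, it holds with $Cb\sqrt{rd_{\max}/N}$ added to the error.*

*(c) If types are arbitrary vectors $P\in[-1,1]^N$ of mean outcomes, it holds for the distance $N^{-1/2}\|P-P'\|$, with $N$ in place of $n$ and no factor $b$.*

*(d) If $G$ is complete and types are deterministic rankings $\pi$, it holds for the Spearman distance $n^{-3/2}\|\pi-\pi'\|$, with no factor $b$.*

## 3 Algorithm

We first encode comparisons by projecting them onto the space of gradients, as in Hodge-theoretic ranking [9]. Let $B\in\mathbb R^{N\times(n-1)}$ have orthonormal columns spanning $\{\nabla\theta:\theta\in\mathbb R^n\}$. Let $\phi_e$ be $\sqrt N$ times the $e$th row of $B$.

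A comparison $(e,y)$ becomes the vector $x=y\phi_e$. It satisfies
$$\mathbb E[x\mid\theta]=v_G(\theta):=B^TP(\theta)/\sqrt N,\qquad \mathbb E[xx^T\mid\theta]=I.\tag{2}$$
We call $v_G(\theta)$ the *score* of $\theta$. Phase 1 learns the distribution of scores, and Phase 2 converts scores to types.

> **Algorithm 1**
> 1. Replace each comparison $(e,y)$ by $x=y\phi_e$.
> 2. Compute $\hat\nu=\sum_a\hat q_a\delta_{\hat c_a}$ by Algorithm 2.
> 3. Return $\hat\mu=\sum_a\hat q_a\delta_{\mathrm{Lift}(\hat c_a)}$, with Lift as in Section 3.2.

### 3.1 Phase 1: Filtered spectral sketches

This phase works in a more general setting. Users are independent and identically distributed. Each has a hidden distribution on $\mathbb R^d$ with mean $v$ and second moment matrix at most $I$, and supplies $\ell$ independent draws from it. In particular $\|v\|\le1$.

Let $\nu$ be the law of $v$, and let $W$ be the Euclidean quadratic Wasserstein distance. Fix any set of at most $r$ *centers* $c_a$ in the unit ball, unknown to the algorithm. Put
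$$\rho(v)=\min_a\|v-c_a\|,\qquad \bar\rho^2=\mathbb E\,\rho(v)^2.$$

**Theorem 4.** *Let $\ell\ge C\log(r/\varepsilon)$. Algorithm 2 uses $Cdr^2\varepsilon^{-4}\log(2d)+(r/\varepsilon)^C$ users and polynomial time. Its output $\hat\nu$ has at most $r$ atoms and, with probability at least $9/10$,*
$$W(\hat\nu,\nu)\le C(\bar\rho+\sigma_0+\varepsilon).$$
*If distinct centers are at least $C\sigma_0$ apart, the term $\sigma_0$ can be omitted.*

The parameters are
$$t=\lceil C_0\log(r/\varepsilon)\rceil,\quad k=\min\{\lfloor \ell/(10t)\rfloor,\lceil\varepsilon^{-2}\rceil\},\quad\sigma=\sqrt{2/k},\quad m_0=\lceil r^2/\varepsilon^4\rceil .$$
The constants $C_0$, $C_1$ and $A$ used in this section are fixed in Appendix B.

Consider two users whose means differ by $\Delta=v-v'$. A *probe* of the pair is
$$z=\frac1k\sum_{i=1}^k(x_i-x_i')+\sigma g,\qquad g\sim\mathcal N(0,I).$$
Different probes of a pair use disjoint draws and independent $g$. Given the hidden distributions, they are independent, with mean $\Delta$ and covariance at most $2\sigma^2I$.

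> **Algorithm 2** (learning the scores)
> 1. *Project.* Take $Cdr^2\varepsilon^{-4}\log(2d)$ users, and set to zero those of their draws with $\|x\|^2>d/\varepsilon^2$. Average $(x_1x_2^T+x_2x_1^T)/2$ over these users. Let $U$ project onto the top $\min(r,d)$ eigenvectors. Replace every later draw $x$ by $Ux$, and work in the range of $U$.
> 2. *Sketch.* For each scale $R\in\{2,1,\frac12,\dots\}$ with $R\ge\sigma$, compute $S^R$ by Algorithm 3.
> 3. *Estimate distances.* Take $m_0$ new users and hold out one draw of each. For each pair $u,u'$, form $t$ probes and put
> $$\hat D_{uu'}=\max_R\|S^R(z_1\otimes\cdots\otimes z_t)\|^{1/t},\qquad D_{uu'}=(\hat D_{uu'}/C_1-\sigma)_+ .$$
> Different pairs may reuse the same draws.
> 4. *Repair.* Minimize $\sum_us_u^2$ over $s\ge0$ and pseudometrics $\delta$ on these users, subject to
> $$D_{uu'}\le\delta_{uu'}\le3C_1^2(D_{uu'}+s_u+s_{u'}).$$
> 5. *Cluster.* Split the users into at most $r$ groups by a constant-factor $r$-means algorithm for $\delta$. For each group, output the average of its held-out draws, weighted by the fraction of users in the group.

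For the sketches, put
$$\gamma=64^{-t},\qquad K=\lceil9^{t+1}A^{8t}r/\gamma^2\rceil,\qquad\Lambda=3^{t+1}\sqrt{Kr}.$$

> **Algorithm 3** (sketch at scale $R$)
>
> Divide all probes by $R$, and set $S_0=1$. For $j=1,\dots,t$:
> 1. Take $\lceil2^tKrA^{8t}\Lambda^2/\gamma^2\rceil$ new pairs of users. For each pair, use $10j$ probes to form ten independent copies $y^1,\dots,y^{10}$ of
> $$y=S_{j-1}(z_1\otimes\cdots\otimes z_{j-1})\otimes z_j .$$
> 2. Say that the pair *passes* if $|\langle y^{2i-1},y^{2i}\rangle|\le\Lambda$ for $i=1,2,3,4$.
> 3. Let $\hat M$ be the average over all pairs of the symmetric part of $\mathbf 1\{\text{pass}\}\,y^9(y^{10})^T$.
> 4. Let the columns of $V_j$ be the top $K$ orthonormal eigenvectors of $\hat M$, or all of them if there are fewer. Set $S_j=V_j^T(S_{j-1}\otimes I)$.
>
> Return $S^R=S_t$.

Each $S_j$ has at most $K$ rows, and its rows are orthonormal. Only $V_1,\dots,V_t$ are stored. The recursion applies $S_j$ to a product tensor in time polynomial in $K$, $r$ and $t$, and $K\le(r/\varepsilon)^C$.

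The reason for using tensor powers is as follows. Noise inflates the length of a single probe by as much as $\sigma\sqrt r$. It inflates the length of a sketch by a factor of at most $\sqrt K$, which becomes a constant when we take the $t$th root.

### 3.2 Phase 2: Logistic regression

For $c\in\mathbb R^{n-1}$, define
$$\mathrm{Lift}(c)=\arg\min_{\theta\in\Theta_b}\ \frac1N\sum_e2\log\cosh\frac{(\nabla\theta)_e}{2}-\frac{\langle c,B^T\nabla\theta\rangle}{\sqrt N}.$$
This is a convex program.

**Lemma 3.1.** *For all $\theta,\theta'\in\Theta_b$ and all $c$,*
$$\frac{d_G(\theta,\theta')}{2b}\le\|v_G(\theta)-v_G(\theta')\|\le\frac{d_G(\theta,\theta')}{2},\qquad d_G(\theta,\mathrm{Lift}(c))\le2b\,\|v_G(\theta)-c\|.$$

For Theorem 2 we use the two parts of $G^*$ differently. The clique receives a constant fraction of the comparisons, but its scores have dimension only about $\sqrt n$. Phase 1 is therefore cheap there. We use its output to label further users, and estimate each group's weights from its comparisons on $H$. The sequence of projecting, clustering and labelling follows [11].

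## 4 Discussion

The examples in [2] show that a mixture can hide from users who make fewer than logarithmically many comparisons. At any fixed accuracy and dynamic range, this is the only obstacle, statistical or computational.

Theorem 1 does not replace [16] when $\ell=3$, where Theorem 3 shows that assumptions are needed. The constants, including the exponent in $(r/\varepsilon)^C$, are large, and we make no claim of practicality. The guarantee concerns the mixing distribution, not the total variation distance between laws of complete rankings.

On an arbitrary graph our leading term is quadratic in $r$, while on $G^*$ it is linear. We leave open whether a polynomial-time algorithm with logarithmic $\ell$ can achieve the linear dependence on the complete graph.

---

# Supplementary material

## A Proof of Theorem 1

By (2), Theorem 4 applies with $d=n-1$ and with $\nu$ the law of $v_G(\theta)$. Take the centers to be the scores of the atoms of $\mu^*$. By Lemma 3.1, $\bar\rho\le W_G(\mu^*,\mu)/2$, and atoms at distance $Cb\sigma_0$ have scores at distance at least $C\sigma_0/2$.

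The score map is injective on types. So every coupling of $\nu$ and $\hat\nu$ gives a coupling of $\mu$ and $\hat\mu$. The last inequality of Lemma 3.1 then yields $W_G(\hat\mu,\mu)\le2b\,W(\hat\nu,\nu)$. Both claims now follow from Theorem 4. ∎

## B Proof of the performance guarantee in Theorem 4

Choose $C_0$ so that $t\ge\max\{6,\log_2r,\log_2(4/\varepsilon)\}$ and
$$m_0^2(r^2+2)\,t^2\,2^{-t}\le\tfrac1{100},\qquad r^2e^{-t/8}\le\varepsilon^2.\tag{3}$$
The hypothesis on $\ell$ ensures $k\ge1$. We have $\varepsilon\le\sigma\le\sqrt2$, so there are between $1$ and $t$ scales. Also $\sigma\le\max\{C\sigma_0,\sqrt2\,\varepsilon\}$.

Since $r\le2^t$, we have $K\le C^t$. Steps 2–5 therefore use $(r/\varepsilon)^C$ users and polynomial time.

We need four lemmas, which are proved in Appendix C.

**Lemma B.1 (projection).** *With probability at least $0.99$, Step 1 gives $(\mathbb E\|v-Uv\|^2)^{1/2}\le\bar\rho+4\varepsilon$.*

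The next lemma is a small-ball inequality in the spirit of [3]. It requires only two moments of the data.

**Lemma B.2 (small ball).** *There is a universal $A\ge1$ with the following property. Fix the hidden distributions of two users. Let $T$ be a multilinear function of $s$ independent probes, with values in a Euclidean space. If $\tau^2=\mathbb E\|T\|^2>0$, then for all $\lambda>0$,*
$$\mathbb P(\|T\|\le\lambda\tau)\le A^s\sqrt\lambda .$$

**Lemma B.3 (sketch).** *Let $R\ge\sigma$. With probability at least $1-t2^{-t}$, the output of Algorithm 3 has the following property. For every vector $e$ with $\|e\|\le1$, a new pair of users satisfies*
$$\mathbb P\Big(\|\Delta\|\le R,\ \ \langle\Delta,e\rangle\ge R/4,\ \ \|S^R\Delta^{\otimes t}\|<(R/8)^t\Big)\le2^{-t}.$$

**Lemma B.4 (averaging).** *Split $m\ge r/\varepsilon^4$ independent users into at most $r$ groups. Let $\bar v_u$ be the average of the hidden means in the group of $u$, and put $\mathcal V=m^{-1}\sum_u\|v_u-\bar v_u\|^2$. Suppose each user supplies an estimate of $v_u$. Suppose that, given the hidden distributions and the groups, these estimates are independent and unbiased, with mean square error at most $s^2$.*

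*Let $\hat\nu$ put the mass of each group at the average of its estimates. Then $W(\hat\nu,\nu)\le\sqrt{\mathcal V}+X$, where $X\ge0$ and*
$$\mathbb EX\le2\bar\rho+2\varepsilon+s\sqrt{r/m}.$$

**Reduction to dimension $r$.** Condition on the event of Lemma B.1. Replacing $v$ by $Uv$ moves $\nu$ by at most $\bar\rho+4\varepsilon$, and increases $\bar\rho$ by at most the same amount. So it suffices to prove the theorem for the projected users. We keep the original centers, which need not lie in the range of $U$.

Condition also on the event of Lemma B.3 at every scale. By (3), this has probability at least $0.99$.

**Bounding the distance estimate from above.** Fix a pair $u,u'$ in Step 3. Write $\rho_u=\rho(v_u)$ and $Q=\mathbb E\,zz^T$, with the expectation taken given the hidden distributions. Since $S^R$ has at most $K$ orthonormal rows,
$$\mathbb E\|S^R(z_1\otimes\cdots\otimes z_t)\|^2=\operatorname{tr}\big(S^RQ^{\otimes t}(S^R)^T\big)\le K(\|\Delta\|^2+2\sigma^2)^t.$$
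Apply Markov's inequality at each scale and use $K\le C^t$. Except with probability $t2^{-t}$,
$$\hat D_{uu'}\le C_1(\|\Delta\|+\sigma).\tag{4}$$
Here $C_1$ is a universal constant, which we take to be at least $32A^2$.

**Bounding the distance estimate from below.** Suppose that
$$\|\Delta\|\ge\max\{\sigma,\,4(\rho_u+\rho_{u'})\}.\tag{5}$$
Then some scale $R$ has $R/2<\|\Delta\|\le R$. Let $h$ be the difference between the centers nearest to $v_u$ and to $v_{u'}$. We have $\|h-\Delta\|\le\|\Delta\|/4$, and so
$$\langle\Delta,h/\|h\|\rangle\ge\|h\|-\|\Delta\|/4\ge\|\Delta\|/2\ge R/4.$$

There are at most $r^2$ possible directions $h/\|h\|$ and at most $t$ scales. By Lemma B.3, the probability that (5) holds and $\|S^R\Delta^{\otimes t}\|<(R/8)^t$ is at most $tr^22^{-t}$.

The vector $S^R(z_1\otimes\cdots\otimes z_t)$ has mean $S^R\Delta^{\otimes t}$. Its root mean square length is therefore at least $\|S^R\Delta^{\otimes t}\|$. Apply Lemma B.2 with $\lambda=(2A)^{-2t}$. Outside a further event of probability $2^{-t}$, condition (5) implies
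$$\hat D_{uu'}\ge R/(32A^2)\ge\|\Delta\|/C_1.\tag{6}$$

By (3) and a union bound, with probability at least $0.99$ every pair satisfies (4), and every pair that satisfies (5) also satisfies (6). Since $\hat D_{uu'}\le C_1(D_{uu'}+\sigma)$, all pairs then satisfy
$$D_{uu'}\le\|v_u-v_{u'}\|\le C_1^2(D_{uu'}+\rho_u+\rho_{u'}+\sigma).\tag{7}$$

**Using separation.** If distinct centers are at least $2C_1^2\sigma$ apart, put $\tilde\rho_u=\rho_u$. Otherwise put $\tilde\rho_u=\rho_u+\sigma$. In both cases,
$$D_{uu'}\le\|v_u-v_{u'}\|\le3C_1^2(D_{uu'}+\tilde\rho_u+\tilde\rho_{u'}).\tag{8}$$
Only the separated case needs an argument. If $u$ and $u'$ have the same nearest center, their distance is at most $\rho_u+\rho_{u'}$. If they do not, then
$$C_1^2\sigma\le\tfrac12\big(\|v_u-v_{u'}\|+\rho_u+\rho_{u'}\big).$$
Substituting this into (7) and rearranging gives (8).

**Repairing and clustering.** By (8), the true distances together with $s=\tilde\rho$ are feasible in Step 4. The computed solution therefore satisfies $\sum_us_u^2\le\sum_u\tilde\rho_u^2$. Its constraints and (8) give
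$$\delta_{uu'}\lesssim\|v_u-v_{u'}\|+s_u+s_{u'},\qquad\|v_u-v_{u'}\|\lesssim\delta_{uu'}+\tilde\rho_u+\tilde\rho_{u'}.\tag{9}$$

Among the users nearest to each center, choose one who minimizes $\tilde\rho_u+s_u$. By the first inequality in (9), every user $u$ is within $\delta$-distance $C(\tilde\rho_u+s_u)$ of one of these at most $r$ users.

In any finite metric space, the algorithm of [1] chooses $r$ points in polynomial time so that the sum of squared distances to the nearest chosen point is at most $10$ times the optimum. Step 5 therefore finds groups, with representatives $o(u)$, such that
$$\sum_u\delta_{u,o(u)}^2\lesssim\sum_u\tilde\rho_u^2 .$$
For each group $J$, the second inequality in (9) and the triangle inequality for $\delta$ give
$$\sum_{u\in J}\|v_u-\bar v_u\|^2=\frac1{2|J|}\sum_{u,u'\in J}\|v_u-v_{u'}\|^2\lesssim\sum_{u\in J}\big(\delta_{u,o(u)}^2+\tilde\rho_u^2\big).$$
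Hence $\mathcal V\lesssim m_0^{-1}\sum_u\tilde\rho_u^2$.

**Towards Theorem 4.** A held-out draw has mean square error at most $r$. So Lemma B.4 applies with $s\sqrt{r/m_0}\le\varepsilon$. Apply Markov's inequality to $X$ and to $m_0^{-1}\sum_u\rho_u^2$, each with failure probability $0.01$. With overall probability at least $9/10$,
$$W(\hat\nu,\nu)\lesssim\bar\rho+\sigma+\varepsilon,$$
and the term $\sigma$ is absent if the centers are $2C_1^2\sigma$ apart.

Finally, either $\sigma\le C\sigma_0$, or $\sigma\le\sqrt2\,\varepsilon$ and it is absorbed by the last term. This proves both claims. ∎

## C Proof of the technical lemmas

### C.1 Proof of Lemma B.1

Let $\tilde x$ be a truncated draw, and let $\tilde v$ be its mean given the user. Since $\mathbb E\|x\|^2\le d$, a draw is truncated with probability at most $\varepsilon^2$. The Cauchy–Schwarz inequality in each direction gives $\|v-\tilde v\|\le\varepsilon$.

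Step 1 averages $m$ independent copies of a symmetric matrix $Y$ with
$$\mathbb EY=M:=\mathbb E\,\tilde v\tilde v^T,\qquad\|Y\|_2\le d/\varepsilon^2,\qquad\|\mathbb EY^2\|_2\le d.$$
The last bound follows from $Y^2\preceq\frac12(\|\tilde x_2\|^2\tilde x_1\tilde x_1^T+\|\tilde x_1\|^2\tilde x_2\tilde x_2^T)$. By the matrix Bernstein inequality [22], with probability at least $0.99$ the average $\hat M$ satisfies
$$\|\hat M-M\|_2\le C\sqrt{\frac{d\log(2d)}m}+C\,\frac{d\log(2d)}{\varepsilon^2m}\le\frac{\varepsilon^2}r .$$

Let $U^*$ be a projection of the same rank as $U$ whose range contains the centers. Since $\operatorname{tr}(U\hat M)\ge\operatorname{tr}(U^*\hat M)$,
$$\mathbb E\|\tilde v-U\tilde v\|^2\le\mathbb E\|\tilde v-U^*\tilde v\|^2+2r\|\hat M-M\|_2\le(\bar\rho+\varepsilon)^2+2\varepsilon^2.\tag{10}$$
Take square roots and use $\|v-\tilde v\|\le\varepsilon$ once more. ∎

### C.2 Proof of Lemma B.2

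By Markov's inequality, it suffices to show
$$\mathbb E\|T\|^{-1/2}\le A^s\big(\mathbb E\|T\|^2\big)^{-1/4}.\tag{11}$$

First let $s=1$, so that $T=Lz$ for a nonzero matrix $L$. Put $a=\|L\Delta\|$ and $f=\sigma\|L\|_F$. Then $\mathbb E\|Lz-L\Delta\|^2\le2f^2$, and so $\mathbb E\|Lz\|^2\le a^2+2f^2$.

By the singular value decomposition, $\|Lz\|^2/f^2$ is a convex combination of variables $\langle e,z/\sigma\rangle^2$ with $\|e\|=1$. Each $\langle e,z/\sigma\rangle$ has density at most $1$, because it contains an independent standard Gaussian. Convexity of $x\mapsto x^{-3/8}$ therefore gives
$$\mathbb E\|Lz\|^{-3/4}\lesssim f^{-3/4}.$$

If $a\le f$, this implies (11) by Jensen's inequality. If $a>f$, Chebyshev's inequality gives $\mathbb P(\|Lz\|<a/2)\le8f^2/a^2$. Hölder's inequality then gives
$$\mathbb E\|Lz\|^{-1/2}\le(a/2)^{-1/2}+Cf^{-1/2}(f/a)^{2/3}\lesssim a^{-1/2}.$$
This proves (11) for $s=1$, and fixes $A$.

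For general $s$, condition on $z_1,\dots,z_{s-1}$ and apply the case $s=1$. The conditional mean of $\|T\|^2$ is $\|T'\|_F^2$, where $T'$ is the matrix of the linear map $x\mapsto T(z_1,\dots,z_{s-1},Q^{1/2}x)$ and $Q=\mathbb E\,zz^T$. Thus
$$\mathbb E\|T\|^{-1/2}\le A\,\mathbb E\|T'\|_F^{-1/2}.$$
The function $T'$ is multilinear in $s-1$ probes, and $\mathbb E\|T'\|_F^2=\mathbb E\|T\|^2$. Induction completes the proof. ∎

### C.3 Proof of Lemma B.3

Rescale so that $R=1$ and $\sigma\le1$. Fix a stage $j$ and condition on the earlier stages. Given the hidden distributions of a pair, define
$$\bar y=\mathbb Ey=S_{j-1}\Delta^{\otimes(j-1)}\otimes\Delta,\qquad\Sigma=\mathbb E\,yy^T,\qquad F=\|\Sigma\|_F ,$$
and let $p$ be the probability that the pair passes. The vector $y$ has dimension at most $Kr$. Therefore
$$\|\bar y\|^2\le\|\Sigma\|_2\le F,\qquad(\operatorname{tr}\Sigma)^2\le KrF^2,\qquad\mathbb E\langle y^1,y^2\rangle^2=F^2.$$

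**The filter controls every pair.** The inner product $\langle y^1,y^2\rangle$ is multilinear in at most $2t$ probes. The four tests are independent, so Lemma B.2 gives $p\le(A^{2t}\sqrt{\Lambda/F})^4$ when $F>0$. Since $p\le1$, it follows that
$$pF^2\le A^{8t}\Lambda^2,\qquad pF\le A^{4t}\Lambda.\tag{12}$$

**The filter keeps close pairs.** If $\|\Delta\|\le1$, then $\mathbb E\,zz^T\preceq3I$. Hence $\Sigma\preceq3^tI$ and $F\le\Lambda/3$. Each test then fails with probability at most $1/9$, so
$$p\ge1/2\quad\text{whenever }\|\Delta\|\le1.\tag{13}$$

**The discarded directions are small.** The mean of $\hat M$ is $M=\mathbb E[p\,\bar y\bar y^T]$, which is positive semidefinite. By (12) and the choice of $K$,
$$\lambda_{K+1}(M)\le\operatorname{tr}M/K\le A^{4t}\Lambda/K\le\gamma .$$
Each term in $\hat M$ has mean square Frobenius norm at most
$$\mathbb E[p(\operatorname{tr}\Sigma)^2]\le KrA^{8t}\Lambda^2 .$$
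By Chebyshev's inequality, $\|\hat M-M\|_F\le\gamma$ except with probability $2^{-t}$. Assume this holds at all $t$ stages.

Let $a$ be a unit vector orthogonal to the columns of $V_j$. Weyl's inequality gives $a^TMa\le\lambda_{K+1}(\hat M)+\gamma\le3\gamma$. Now let $\mathcal B$ be any event of probability $\beta>0$ on which $\|\Delta\|\le1$, and write $\mathbb E_{\mathcal B}$ for the conditional expectation. By (13),
$$\mathbb E_{\mathcal B}\langle a,\bar y\rangle^2\le6\gamma/\beta.\tag{14}$$

**Summing the losses.** Put
$$T_j=\mathbb E_{\mathcal B}\big[S_j\Delta^{\otimes j}\otimes\Delta^{\otimes(t-j)}\big].$$
Then $T_{j-1}=\mathbb E_{\mathcal B}[\bar y\otimes\Delta^{\otimes(t-j)}]$ and $T_j=(V_j^T\otimes I)T_{j-1}$. Let $f_\iota$ range over the coordinates of $\Delta^{\otimes(t-j)}$. By Pythagoras' theorem, the Cauchy–Schwarz inequality and (14),
$$\|T_{j-1}\|^2-\|T_j\|^2=\sum_\iota\big\|(I-V_jV_j^T)\,\mathbb E_{\mathcal B}[f_\iota\,\bar y]\big\|^2\le\frac{6\gamma}\beta\sum_\iota\mathbb E_{\mathcal B}f_\iota^2\le\frac{6\gamma}\beta .$$
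Summing over $j$ gives
$$\|T_0\|^2-\|T_t\|^2\le6t\gamma/\beta .$$

This holds for all $\mathcal B$ at once. So we may take $\mathcal B$ to be the event in the statement of the lemma. For that event,
$$\|T_0\|\ge\mathbb E_{\mathcal B}\langle\Delta,e\rangle^t\ge4^{-t},\qquad\|T_t\|\le8^{-t}.$$
Hence $\beta\le8t\gamma\,16^t=8t\,4^{-t}\le2^{-t}$, using $t\ge6$. ∎

### C.4 Proof of Lemma B.4

Let $\nu_m$ be the empirical law of the $v_u$. Move every point of $\nu_m$ and of $\nu$ to its nearest center. The expected total cost is at most $2\bar\rho$.

The two resulting laws on the centers have expected total variation distance at most $\sqrt{r/m}\le\varepsilon^2$. The centers have diameter at most $2$. Hence $\mathbb E\,W(\nu_m,\nu)\le2\bar\rho+2\varepsilon$.

Moving each $v_u$ to $\bar v_u$ costs $\sqrt{\mathcal V}$. Finally, move each group's true average to its estimate. The expected squared cost is at most
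$$\sum_J\frac{|J|}m\cdot\frac{s^2}{|J|}\le\frac{rs^2}m .$$
The triangle inequality completes the proof. ∎

### C.5 Proof of Lemma 3.1

On $[-\log b,\log b]$, the derivative of $\tanh(x/2)$ lies in $[1/(2b),1/2]$. The upper limit gives the upper bound on the distance between scores.

Put $h=B^T\nabla(\theta-\theta')/\sqrt N$, so that $\|h\|=d_G(\theta,\theta')$. Then
$$\langle v_G(\theta)-v_G(\theta'),h\rangle=\frac1N\langle P(\theta)-P(\theta'),\nabla(\theta-\theta')\rangle\ge\frac{\|h\|^2}{2b}.\tag{15}$$
The lower bound follows by the Cauchy–Schwarz inequality.

Now let $\theta'=\mathrm{Lift}(c)$. First-order optimality on the convex set $\Theta_b$ gives $\langle v_G(\theta')-c,h\rangle\ge0$. Adding this to (15) gives $\langle v_G(\theta)-c,h\rangle\ge\|h\|^2/(2b)$, which implies the last claim. ∎

## D Proof of Theorem 2

For $F\in\{Z,H\}$, define $d_F$, $v_F$ and $\phi^F_e$ from the graph $F$ on its own vertex set. Let $p_F$ be the fraction of the edges of $G^*$ that lie in $F$. Both fractions are at least a constant.

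Encode a comparison as $y\phi_e^F$ if $e\in F$, and as zero otherwise. This vector has mean $p_Fv_F(\theta)$ and second moment matrix at most $I$. Since $H$ is a regular expander, $d_H$ and $d_*$ agree up to constant factors.

Write $\rho=W_*(\mu^*,\mu)$. Let $\theta^a$ be the atoms of $\mu^*$, and let $\kappa(\theta)$ be the atom nearest to $\theta$ in $d_*$. Then $\mathbb E\,d_*(\theta,\kappa(\theta))^2\le\rho^2$.

**The clique is representative.** With probability at least $0.95$ over $Z$,
$$\mathbb E\,d_Z(\theta,\kappa(\theta))^2\le40\rho^2,\qquad d_*(\theta^a,\theta^{a'})\le d_Z(\theta^a,\theta^{a'})+b\varepsilon\quad\text{for all }a,a'.\tag{16}$$
Indeed, the mean of $d_Z^2$ over $Z$ is $d_*^2$, so the first bound is Markov's inequality.

For the second, note that $d_Z^2$ is an average over the edges of $Z$ of terms in $[0,b^2]$. It is the conditional expectation, given $Z$, of the same average over a random maximum matching of $Z$. The matching has of order $\sqrt n$ terms, and any two have covariance $O(b^4/n)$. So $d_Z^2$ has variance $O(b^4/\sqrt n)$. Chebyshev's inequality and a union bound give failure probability $O(r^2\varepsilon^{-4}n^{-1/2})$, which is at most $1/40$. Condition on (16).

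**Learning on the clique.** Run Algorithm 2 on the clique encoding, and write $v=p_Zv_Z(\theta)$. Project the resulting atoms $\hat c_a$ onto the unit ball. By Theorem 4 and (16), with probability at least $9/10$,
$$\mathbb E\min_a\|v-\hat c_a\|^2\lesssim(\rho+\varepsilon)^2.\tag{17}$$
This step uses at most $(r/\varepsilon)^C\sqrt n\log n$ comparisons. That is at most $n$ when the exponent in the hypothesis on $n$ is large enough. Condition on (17).

**Labelling a new user.** We use a minimum distance rule in the manner of [5]. Split the first half of the user's comparisons into $t$ batches, each of size at least $\varepsilon^{-2}$.

For each unit vector $e$ pointing from one $\hat c_a$ to another, let $\hat m_e$ be the median of the batch means in direction $e$. Each batch mean is within $2\varepsilon$ of $\langle v,e\rangle$ with probability at least $3/4$. By Hoeffding's inequality and (3), all the medians are this accurate except with probability $r^2e^{-t/8}\le\varepsilon^2$.

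Give the user the label $L$ that minimizes $\max_e|\langle\hat c_L,e\rangle-\hat m_e|$. Suppose the medians are accurate, and let $\hat c_a$ be the atom nearest to $v$. The criterion is at most $\|v-\hat c_a\|+2\varepsilon$ at $a$, and hence also at $L$. Using the direction from $\hat c_a$ to $\hat c_L$ gives
$$\|v-\hat c_L\|\le3\|v-\hat c_a\|+4\varepsilon .$$
In all cases $\|v-\hat c_L\|\le2$. So (17) gives $\mathbb E\|v-\hat c_L\|^2\lesssim(\rho+\varepsilon)^2$.

**Users with the same label are close on all items.** Draw a label, and then draw types $\theta,\theta'$ independently given that label. Each has marginal law $\mu$. The last bound and Lemma 3.1 give $\mathbb E\,d_Z(\theta,\theta')^2\lesssim b^2(\rho+\varepsilon)^2$. By (16) and the triangle inequality,
$$d_*(\theta,\theta')\le d_Z(\theta,\theta')+b\varepsilon+\sum_{\vartheta=\theta,\theta'}\big(d_*(\vartheta,\kappa(\vartheta))+d_Z(\vartheta,\kappa(\vartheta))\big).$$
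Therefore $\mathbb E\,d_*(\theta,\theta')^2\lesssim b^2(\rho+\varepsilon)^2$. Applying Lemma 3.1 to $H$ gives
$$\mathbb E\big\|v_H(\theta)-\mathbb E[v_H(\theta)\mid L]\big\|^2\lesssim b^2(\rho+\varepsilon)^2.\tag{18}$$

**Estimating on the expander.** Label $m=\lceil nr/(\ell\varepsilon^2)\rceil$ new users. The hypothesis on $n$ gives $m\ge r/\varepsilon^4$ and $m\ell\le2nr/\varepsilon^2$.

For each user, average the $H$-encodings of the second half of the comparisons. This estimates $p_Hv_H(\theta)$ without bias, independently of the label given $\theta$. Its mean square error is at most $s^2=3n/\ell$, so $s\sqrt{r/m}\lesssim\varepsilon$.

Apply Lemma B.4, with the labels as groups and with centers $p_Hv_H(\theta^a)$. A sample average minimizes the sum of squared distances, so (18) gives $\mathbb E\mathcal V\lesssim b^2(\rho+\varepsilon)^2$. By Markov's inequality, with probability at least $9/10$ the output is within $Cb(\rho+\varepsilon)$ of the law of $p_Hv_H(\theta)$.

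Divide the atoms by $p_H$ and apply Lift on $H$. Lemma 3.1 gives $W_*(\hat\mu,\mu)\lesssim b^2(\rho+\varepsilon)$. The failure probabilities add up to $1/4$. ∎

## E Proof of Theorem 3

### E.1 Comparisons per user

We match moments by counting dimensions, an idea used for Gaussian mixtures in [19]. Let $D=\lfloor\log_2r\rfloor$, $k=\lfloor D/50\rfloor$ and $a=6\varepsilon$.

**Blocks of items.** Call a vertex *light* if its degree is at most $N/(16D)$. At most $32D$ vertices are not light. Since $N\ge CD^2$, at least $N/2$ edges have a light endpoint.

A uniformly random set of light vertices contains exactly one endpoint of each such edge with probability $1/2$. So some set $I$ of light vertices has at least $N/4$ edges leaving it. Greedily choose disjoint blocks $I_1,\dots,I_D\subseteq I$, each meeting between $N/(8D)$ and $3N/(16D)$ of those edges.

For $x\in\{\pm1\}^D$, let $\theta^x$ equal $ax_s$ on $I_s$, and zero outside the blocks. Then $\theta^x\in\Theta_2$. If $x$ and $x'$ differ in at least $D/4$ places, then
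$$d_G(\theta^x,\theta^{x'})\ge a/\sqrt8>2\varepsilon .$$

**Two mixtures.** By the Gilbert–Varshamov bound, there is a set $\mathcal C\subseteq\{\pm1\}^D$ of size at least $e^{D/8}$ whose points differ pairwise in at least $D/4$ places. On the cube, the polynomials of degree at most $k$ form a space of dimension at most $(50e)^{D/50}<e^{D/8}$. So some nonzero signed measure on $\mathcal C$ annihilates all of them.

Its positive and negative parts have equal mass. Normalizing them gives two distributions with disjoint supports and the same moments up to degree $k$. Let $\mu_+$ and $\mu_-$ be the corresponding mixtures of types. Each has at most $r$ atoms, and $W_G(\mu_+,\mu_-)>2\varepsilon$. The estimator therefore distinguishes them, so the two laws of its data are at total variation distance at least $1/3$.

**One user's answers.** Fix the estimator's randomness and the earlier users' answers. The questions put to the next user form a binary decision tree of depth $\ell$.

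The probability of each leaf depends on at most $2\ell$ coordinates of $x$. If $2\ell\le k$, it has the same mean under $\mu_+$ and $\mu_-$, and the two laws coincide. Hence $\ell>k/2$, which is the first claim.

For complex $\zeta$, let $Q_x(\zeta)$ be the vector of leaf probabilities with $\zeta\theta^x$ in place of $\theta^x$. It is analytic for $|\zeta|a\le1/2$. In this disc, the two branches at a node have weights $(1\pm u)/2$ with $|u|\le1.1|\zeta|a$. Their absolute values sum to at most $\sqrt{1+|u|^2}\le e^{a^2|\zeta|^2}$. Therefore
$$\|Q_x(\zeta)\|_1\le e^{\ell a^2|\zeta|^2}.$$

Take $R^2=k/(8\ell a^2)$, so that $Ra\le1/2$. The $j$th Taylor coefficient of $Q_x$ is a polynomial of degree at most $j$ in $x$. By Cauchy's estimate, its $\ell_1$ norm is at most $e^{k/8}R^{-j}$.

The coefficients with $j\le k$ have the same mean under the two mixtures. If $R\ge2$, we sum the remaining terms at $\zeta=1$. The total variation distance for one user is then at most
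$$e^{k/8}\sum_{j>k}R^{-j}\le(2/R)^k.$$
If $R<2$, the bound $(2/R)^k$ is trivial. Coupling the users one at a time gives $m(2/R)^k\ge1/3$. That is,
$$m\ge\frac13\Big(\frac{k}{32\,\ell a^2}\Big)^{k/2}.$$
Together with $m\ge1$, this proves (a). ∎

### E.2 Total number of comparisons

Let $a=7\varepsilon$. Draw $r$ types independently and uniformly from $\{\pm a\}^n$, give them equal weights, and reveal the index of each user's type.

Every outcome has mean at most $a$ in absolute value. Its Kullback–Leibler divergence from a fair sign is therefore at most $a^2$. By the chain rule, the mutual information between the types and the data is at most $m\ell a^2$.

Suppose $\theta,\theta'\in\{\pm a\}^n$ satisfy $d_*(\theta,\the')\le6\varepsilon<a$, where $\the'=\theta'$. Then $\theta-\theta'$ is constant on at least $3/4$ of the items, since otherwise it would differ by at least $2a$ on a quarter of all pairs. So $\theta$ is within Hamming distance $n/4$ of one of $\theta'$, $a\mathbf 1$ and $-a\mathbf 1$. By Hoeffding's inequality, any fixed $d_*$-ball of radius $3\varepsilon$ contains a random type with probability at most $3e^{-n/8}$.

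Now fix a possible output $\hat\mu$. It can succeed only if it is within $\varepsilon$ of some $r$-atom mixture $\mu'$, which we also fix. Success implies $W_*(\mu,\mu')\le2\varepsilon$. At least half of the types must then lie within $3\varepsilon$ of an atom of $\mu'$. This has probability at most
$$2^r\big(3re^{-n/8}\big)^{r/2}\le e^{-cnr}.$$
Fano's inequality gives $2/3\le(m\ell a^2+\log2)/(cnr)$, which proves (b). ∎

## F Proof of Proposition 2.1

**Parts (a) and (b).** Let $Y\in\{\pm1\}^N$ list the answers that a user would give on all the edges. From $\ell$ distinct uniform edges we can simulate $\ell$ independent uniform edges, repeating the answer whenever an edge repeats. Given $Y$, the encoded draws are then independent. They have mean $u=B^TY/\sqrt N$ and second moment matrix $I$, and $\mathbb E[u\mid\theta]=v:=v_G(\theta)$.

In case (a), $\operatorname{Cov}(Y\mid\theta)\preceq I$. In case (b), an MNL ranking is obtained by sorting independent exponential variables with rates $w_i$. Answers on disjoint edges are thus independent, and $\operatorname{Cov}(Y\mid\theta)\preceq2d_{\max}I$.

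So $\operatorname{Cov}(u\mid\theta)\preceq\eta I$, with $\eta=1/N$ or $\eta=2d_{\max}/N$ respectively. The truncation in Step 1 sets a fixed set of coordinates of $Y$ to zero, which preserves this bound.

In the proof of Lemma B.1, the matrix $\hat M$ is now within $\varepsilon^2/r+\eta$ of $M$. So (10) holds with $2r\eta$ added to its right side. Also $\mathbb E\|U(u-v)\|^2\le r\eta$. Therefore
$$\big(\mathbb E\|Uu-v\|^2\big)^{1/2}\lesssim\bar\rho+\varepsilon+\sqrt{r\eta}.$$
The rest of Appendix B applies to the hidden means $Uu$, with the same centers. Appendix A then gives the stated errors.

**Part (c).** Encode $(e,y)$ as $\sqrt N\,y$ times the $e$th coordinate vector. This has mean $P/\sqrt N$ and second moment matrix $I$. Apply Theorem 4 with $d=N$, multiply the atoms by $\sqrt N$, and project them onto $[-1,1]^N$.

**Part (d).** On the complete graph, the answers of a ranking $\pi$ project to the gradient of the vector $(n+1-2\pi)/n$. The distance between two scores is therefore $\sqrt{8n/(n-1)}$ times the Spearman distance.

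Apply Theorem 4, and replace each atom by the nearest score of a ranking. By the rearrangement inequality, that ranking is found by sorting the potential whose gradient the atom represents. The replacement at most doubles the atom's distance to the score of any ranking. ∎
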